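\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Conditions for Convergence of Multiagent Q-Learning\\ on Arbitrary Traffic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common approach to Traffic Signal Control (TSC) places an independent Q-learner at each junction and gives it coarse measurements of its own queues. Such a learner does not face a Markov Decision Process (MDP), so the classical convergence theorem does not apply. This paper determines exactly which polynomial schedules make the unmodified algorithm converge on every finite network that satisfies an ergodicity and a noise condition. The hidden state, the coupling and the costs are otherwise arbitrary. With step sizes $t^{-\alpha}$ and the Upper Confidence Bound (UCB) rule stated by Sen and Bhatnagar, convergence is guaranteed if and only if $\alpha\le 1/2$. With $\epsilon$-greedy exploration at rate $t^{-\rho}$, $\rho>0$, it is guaranteed if and only if $\alpha\le1/2$ and $\rho\ge1-\alpha/2$. The usual square summability requirement is thus reversed: the squares of the steps must have an infinite sum. In the limit every junction follows a fixed deterministic policy and holds that policy's temporal difference values. The policy need not be an equilibrium, but an optimistic start gives it a worst-case performance guarantee.
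\end{abstract}

\section{Introduction}
A traffic signal sees only a small part of the process that it controls. Its queues are rounded to a few levels, and its arrivals depend on neighbours that are learning at the same time. The Multi-Agent Reinforcement Learning (MARL) scheme of \cite{pkb} nevertheless runs ordinary Q-learning at every junction. Sen and Bhatnagar \cite{sb} ask for conditions under which this scheme converges. They apply the contraction theorem of \cite{tsi} with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. Their argument gives each junction a fixed transition kernel on its local states. With hidden state or interaction, no such kernel exists in general.

The known ways around this difficulty restrict the learner or the environment. Q-learning with hidden state converges if the behaviour policy is fixed or the data are assumed ergodic \cite{sjj,ky}. Independent learners have guarantees in special classes of games when their steps are normalised \cite{lc} or their policies are frozen for long phases \cite{ay}. The cooperative systems approach suggested in \cite{sb} is available for smooth, monotone, irreducible drifts \cite{bf}. When behaviour follows the current estimates, even a single learner with features or coarse states can oscillate \cite{gt,coarse}.

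We show that neither restriction is needed if the steps decay slowly enough and exploration decays quickly enough, and we find both thresholds exactly. To our knowledge, this is the first convergence theorem for unmodified independent Q-learning that covers general-sum, partially observed stochastic games with no assumption on their strategic structure.

The proof starts from an old observation. A greedy learner changes only its best estimate, so its second-best estimate moves in one direction. This appears in the choice model of Sarin and Vahid \cite{sv} and is related to Weber's prevailing charge \cite{weber}. We use it quantitatively. Each change of action moves the second-best estimates by about one step size, and they can move only a bounded distance. A cycle of policies would move them by about $\sum\gamma_t^2$. Square summability is therefore what allows a cycle to last.

We proceed in three parts:
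\begin{itemize}
\item First, we describe the network and the algorithm, state the results, and explain the thresholds on a small example.
\item Second, we set up the stochastic approximation tools for exploration and for a fixed joint policy.
\item Finally, we prove convergence inside the stated region and non-convergence outside it.
\end{itemize}

\section{Modelling and Convergence}
\subsection{Modelling the network}
The network state $X_t$ lies in a finite set. It may record exact queues, phases, vehicles in transit and detector readings. Each of finitely many junctions $j$ observes a local state $s_j(X_t)\in S_j$ and chooses from a finite set of at least two actions. Given the joint action $\mathbf a$, the next state has law $P(\cdot\mid X_t,\mathbf a)$, and junction $j$ pays $c_j(X_{t+1})$. As in \cite{sb}, all junctions share the step index $t$.

We call $r=(j,s)$ a \emph{row}. It is \emph{visited} at time $t$ if $s_j(X_t)=s$. A \emph{joint policy} $\pi$ assigns an action to every row. We make two assumptions.

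\begin{description}
\item[(A1)] Under each joint policy, $X_t$ has a single recurrent class.
\item[(A2)] The worst outcomes are always possible and never certain. Precisely, for each row $r=(j,s)$ there are a set $\Omega(r)\subseteq S_j$ and numbers $\bar c(r,s')$, $s'\in\Omega(r)$, such that from every $x$ with $s_j(x)=s$ and under every joint action:
\begin{itemize}
\item the next local state $s'$ lies in $\Omega(r)$, and the cost is at most $\bar c(r,s')$;
\item each pair $(s',\bar c(r,s'))$ has positive probability, and so does some other pair.
\end{itemize}
The directed graph $s\to\Omega(j,s)$ on $S_j$ is strongly connected.
\end{description}

In \cite{sb}, the local state consists of the round-robin phase and a three-level reading of each incoming lane, and the cost sums the readings over a neighbourhood and divides by its size. Suppose that every junction has a neighbour, and that each detector independently returns a uniformly random level with some positive probability, however small. Then (A2) holds \emph{whatever the traffic dynamics are}. The set $\Omega(r)$ consists of all readings with the next phase, and $\bar c$ is the cost when all neighbours read ``high''. Assumption (A1) holds if one state, such as the empty network at the start of a cycle, can be reached from every state under every policy.

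Let $\nu^\pi(r)>0$ be the stationary probability that $r$ is visited under $\pi$. Given such a visit, let $c^\pi(r)$ be the stationary mean cost and $P^\pi(r,\cdot)$ the law of the same junction's next row. For a discount factor $\beta\in[0,1)$, define $V^\pi$ by
\begin{equation}\label{eq:V}
V^\pi=c^\pi+\beta P^\pi V^\pi .
\end{equation}
This is the temporal difference fixed point of \cite{sjj}. Averaging \eqref{eq:V} shows that $(1-\beta)\sum_s\nu^\pi(j,s)V^\pi(j,s)$ is the true long-run average cost of junction $j$ under $\pi$.

\subsection{Q-Learning algorithm}
Learning starts at a time $t_0\ge1$ from an arbitrary table. Write $V_t(r)=\min_aQ_t(r,a)$. If $r=(j,s)$ is visited and $a$ is played, then
\begin{equation}\label{eq:Q}
Q_{t+1}(r,a)=Q_t(r,a)+\gamma_t\Big(c_j(X_{t+1})+\beta V_t\big(j,s_j(X_{t+1})\big)-Q_t(r,a)\Big).
\end{equation}
The other entries do not change. The step size is $\gamma_t=\gamma_*t^{-\alpha}$ with $\gamma_*,\alpha\in(0,1]$. We call $c_j+\beta V_t$ in \eqref{eq:Q} the \emph{target}. Each update is a convex combination, so the tables are bounded by a deterministic constant.

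We consider the two exploration rules of \cite{sb}, with any tie-breaking.
\begin{itemize}
\item \textbf{$\epsilon$-greedy.} Each junction independently plays a uniformly random action with probability $\epsilon_t$. Otherwise it minimises $Q_t(r,\cdot)$.
\item \textbf{UCB.} The junction minimises $Q_t(r,a)-\ln R_t(r)/R_t(r,a)$. Here $R_t(r,a)$ is an initial count, at least $1$, plus the number of earlier plays, and $R_t(r)=\sum_aR_t(r,a)$.
\end{itemize}

\subsection{Conditions for convergence}
\begin{theorem}\label{thm:main}
Assume (A1), (A2) and $\alpha\le1/2$. Use UCB, or $\epsilon$-greedy with $\epsilon_t=O(t^{-1+\alpha/2})$. Then $Q_t$ converges almost surely. Its limit determines a joint policy $\pi$ such that, in every row,
\[
Q_\infty(r,\pi(r))=V^\pi(r)<Q_\infty(r,a)\qquad\text{for all }a\ne\pi(r).
\]
The fraction of steps at which some junction departs from $\pi$ tends to zero.
\end{theorem}

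\begin{theorem}\label{thm:neg}
There is a network satisfying (A1) and (A2), with $\beta=0$, that has the following property. Suppose that one of these holds:
\begin{itemize}
\item UCB is used and $\alpha>1/2$;
\item $\epsilon_t=\epsilon_*t^{-\rho}$ with $\epsilon_*\in(0,1]$ and $\rho>0$, and either $\alpha>1/2$ or $\rho<1-\alpha/2$;
\item $\epsilon_t=\epsilon_*$ is a sufficiently small positive constant.
\end{itemize}
Then, for suitable initial tables and counts, the probability that $Q_t$ converges tends to zero as $t_0\to\infty$.
\end{theorem}

Together these give the equivalences in the abstract, where ``guaranteed'' means for every network, discount factor and initialisation.

The limit in Theorem~\ref{thm:main} is weaker than the unique Bellman fixed point asserted in \cite{sb}. It is random, and entries off $\pi$ retain values from earlier experience. Correcting all entries would require $\sum\gamma_t\epsilon_t=\infty$, that is, $\alpha+\rho\le1$, which lies outside the convergence region. An optimistic start still gives a performance guarantee, in the spirit of \cite{em}. Let $\bar Q$ be the fixed point of the contraction
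\[
\bar Q((j,s),a)=\max_{x:\,s_j(x)=s}\ \max_{\mathbf a:\,a_j=a}\ \sum_{x'}P(x'\mid x,\mathbf a)\big[c_j(x')+\beta\bar V(j,s_j(x'))\big],
\]
where $\bar V(r)=\min_a\bar Q(r,a)$.

\begin{theorem}\label{thm:opt}
In Theorem~\ref{thm:main}, start from a fixed table that is at most $\bar Q$, such as the zero table when costs are nonnegative. Then $V^\pi\le\bar V$ with probability tending to one as $t_0\to\infty$.
\end{theorem}

If a junction does face an MDP on its local states, then $\bar V$ is its optimal value function, so its limiting policy is optimal on this event. With strong coupling the bound can be loose. We do not treat the UCB bonus with a square root.

\subsection{Example of a junction with eight phases}\label{sec:ex}
The network in Theorem~\ref{thm:neg} is one junction, so no conflict of interest is involved. Its costs are designed, and are not derived from a physical queue. The local state is the phase $1,\dots,8$, which advances in round robin. There are two green durations, $0$ and $1$. The previous duration is hidden. In phases $2,\dots,8$ the \emph{good} action equals the previous duration, and in phase $1$ it differs from it. The cost is $-1$ or $2$, with mean $0$ after the good action and mean $1$ after the bad one. The state (phase, previous duration, previous cost) satisfies (A1) and (A2).

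Every policy plays a bad action in some phase. So the limit in Theorem~\ref{thm:main} cannot be an equilibrium here.

Informally, the estimate for a bad action rises until it meets the other entry in its row. That phase then changes action, and the next phase inherits the problem. Each change raises the larger entry by about $\gamma_t$. If $\sum\gamma_t^2<\infty$, this can go on forever. If $\sum\gamma_t^2=\infty$, the larger entry is pushed past $1$ by roughly the noise level $t^{-\alpha/2}$, and the cycle stops. Later exploration can pull that entry down by $\sum_{u\ge t}\gamma_u\epsilon_u$, which has order $t^{1-\alpha-\rho}$ when finite. Comparing the two quantities gives the boundary $\rho=1-\alpha/2$.

\section{Stochastic Approximation Setting}
In this section and the next we assume the hypotheses of Theorem~\ref{thm:main}.

\subsection{Basic estimates}
Let $\F_t$ contain the history up to and including the joint action at time $t$. The \emph{mass} of a set of times is the sum of $\gamma_t$ over it. Norms are maximum norms. In statements about sample paths, the constants in $O(\cdot)$ may be random, and are almost surely finite. The following facts hold almost surely.
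\begin{description}
\item[(F1)] There is $c>0$ such that, for large $u$, every interval $[u,v)$ with $v-u\ge u^{\alpha/2}$ contains at least $c(v-u)$ visits to each row.
\item[(F2)] For bounded martingale differences $w_k$, the supremum of $|\sum_{u\le k<v}\gamma_kw_{k+1}|$ over intervals $[u,v)$ of mass at most $1$ tends to zero as $u\to\infty$.
\item[(F3)] For bounded nonnegative adapted $Z_k$, the series $\sum Z_k$ converges if and only if the series of its one-step conditional expectations converges.
\end{description}
By (A2), each row is visited within a fixed number of steps with conditional probability bounded below. So (F1) and (F2) follow from Azuma's inequality and the Borel--Cantelli lemma. It is well known that (F2) needs no square summability \cite{ben}. Fact (F3) is the conditional Borel--Cantelli lemma \cite{hh}.

\subsection{Exploration as a perturbation of greedy play}
\begin{lemma}\label{lem:expl}
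There are adapted numbers $0\le b_t(r,a)\le\ln R_t(r)/R_t(r,a)$, tending to zero, with the following property. Put $I_t=Q_t-b_t$, and call a visit to $r$ \emph{regular} if the action played minimises $I_t(r,\cdot)$. Almost surely there are $O(t^{\alpha/2})$ irregular visits before time $t$, and
\begin{equation}\label{eq:tail}
\sum_{u\ge t}\Big(\gamma_u\one\{\text{some visit at $u$ is irregular}\}+\sum_{r,a}\big(b_{u+1}(r,a)-b_u(r,a)\big)^+\Big)=O(\sqrt{\gamma_t}).
\end{equation}
In particular, $b_t$ has finite total variation.
\end{lemma}
\begin{proof}
For $\epsilon$-greedy take $b_t=0$. The bound on the number of irregular visits follows from Chernoff's inequality at the times $2^n$. For UCB take
\[
b_t(r,a)=\frac{\ln R_t(r)}{\max\{R_t(r,a),\,t^{\alpha/2}\}} .
\]
Then $I_t$ is at least the UCB index, with equality when $R_t(r,a)\ge t^{\alpha/2}$. So a play of $a$ can be irregular only when $R_t(r,a)<t^{\alpha/2}$, which gives the same bound. For both rules, summing over dyadic intervals bounds the first part of \eqref{eq:tail} by $O(t^{-\alpha/2})$.

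The denominator of $b_t$ is nondecreasing. Hence $(b_{u+1}-b_u)^+\le 1/(R_u(r)u^{\alpha/2})$, which is $O(u^{-1-\alpha/2})$ by (F1).
\end{proof}

\subsection{Stochastic approximation under a fixed joint policy}
Fix $\pi$. For a vector $z$ indexed by rows, define
\[
d_{(j,s)}(z,x,x')=\one\{s_j(x)=s\}\big(c_j(x')+\beta z(j,s_j(x'))-z(j,s)\big).
\]
The stationary mean of $d$ is $L(z-V^\pi)$, where $L=\operatorname{diag}(\nu^\pi)(\beta P^\pi-\mathrm{Id})$. Set
\[
\lambda=(1-\beta)\min_{\pi,r}\nu^\pi(r),\qquad \Phi(u,v)=\prod_{u\le k<v}(\mathrm{Id}+\gamma_kL).
\]
Each factor is a nonnegative matrix with row sums at most $1-\lambda\gamma_k$. Since $\alpha<1$, it follows that
\begin{equation}\label{eq:phi}
\sum_{k<v}\gamma_k\|\Phi(k+1,v)\|\le\frac1\lambda,\qquad \sum_{k<v}\gamma_k^2\|\Phi(k+1,v)\|^2=O(\gamma_v).
\end{equation}

We use the Poisson equation method \cite{bmp}. By (A1) there is $h(z,x)$, affine in $z$, such that
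\[
m(z,x,x')=d(z,x,x')-L(z-V^\pi)+h(z,x')-h(z,x)
\]
has mean zero when $x'$ is drawn from $x$ under $\pi$.

Let $z_t$ be adapted, with $\|z_t\|\le C$ and $\|z_{t+1}-z_t\|\le C\gamma_t$. Suppose that on an event $G_t\in\F_t$ the joint action follows $\pi$ and
\begin{equation}\label{eq:td}
z_{t+1}=z_t+\gamma_t\,d(z_t,X_t,X_{t+1}).
\end{equation}
Unrolling the recursion gives
\begin{align}
z_v-V^\pi&=\Phi(u,v)(z_u-V^\pi)+M_{u,v}+O\Big(\gamma_u+\sum_{u\le k<v}\gamma_k\one_{G_k^c}\Big),\label{eq:track}\\
M_{u,v}&=\sum_{u\le k<v}\Phi(k+1,v)\,\gamma_k\one_{G_k}\,m(z_k,X_k,X_{k+1}).\nonumber
\end{align}
Here the terms in $h$ are summed by parts. Their boundary terms are $O(\gamma_u)$. The rest are $O(\gamma_k^2+\gamma_k-\gamma_{k+1})\|\Phi(k+1,v)\|$, with sum $O(\gamma_u)$. Azuma's inequality, \eqref{eq:phi} and a union bound give
\begin{equation}\label{eq:M}
\max_{u\le v}\|M_{u,v}\|\to0\quad\text{almost surely as }v\to\infty.
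\end{equation}

We also need a lower bound on the fluctuations. For $r=(j,s)$ let
\[
Y(z,r)=\max_{s'\in\Omega(r)}\big(\bar c(r,s')+\beta z(j,s')\big).
\]
By (A2) and finiteness there are $p,\eta>0$ such that, for every $z$, every state in which $r$ is visited and every joint action,
\begin{equation}\label{eq:worst}
\Pr\big[c_j+\beta z(j,s')=Y(z,r)\big]\ge p,\qquad E\big[c_j+\beta z(j,s')\big]\le Y(z,r)-5\eta .
\end{equation}

\begin{lemma}\label{lem:clt}
Run the chain under $\pi$, together with \eqref{eq:td}, from time $u$ to the first $v$ for which $[u,v)$ has mass at least $\lambda^{-1}\ln u$. For every $K$ there is $p_K>0$ such that, for all large $u$ and each row $r$, with probability at least $p_K$,
\begin{equation}\label{eq:fluct}
z_v(r)\ge V^\pi(r)+K\sqrt{\gamma_v}\qquad\text{and}\qquad\|z_v-V^\pi\|\le\gamma_v^{1/4}.
\end{equation}
This is uniform over $X_u$ and over $z_u$ in a bounded set.
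\end{lemma}
\begin{proof}
Take any sequence of starting conditions with $u\to\infty$. We have $v/u\to1$ and $\|\Phi(u,v)\|\le1/u$. By \eqref{eq:track}, $(z_v-V^\pi)/\sqrt{\gamma_v}=M_{u,v}/\sqrt{\gamma_v}+o(1)$. This martingale array has increments $O(\sqrt{\gamma_v})$ and total conditional covariance
\[
\gamma_v^{-1}\sum_{u\le k<v}\gamma_k^2\,\Phi(k+1,v)\,\Gamma(z_k,X_k)\,\Phi(k+1,v)^{\top},
\]
where $\Gamma(z,x)$ is the covariance of $m(z,x,\cdot)$.

Let $\tau$ be the mass of $[k,v)$. The terms with $\tau>T$ contribute $O(e^{-\lambda T})$. For the others, $\Phi(k+1,v)=e^{\tau L}+o(1)$, and $z_k\to V^\pi$ in mean square by \eqref{eq:phi} and \eqref{eq:track}. By the ergodic theorem for finite chains, the covariance therefore tends in probability to
\[
\Sigma=\int_0^\infty e^{\tau L}\,\bar\Gamma\,e^{\tau L^\top}d\tau,
\]
where $\bar\Gamma$ is the stationary mean of $\Gamma(V^\pi,\cdot)$. A martingale array with uniformly vanishing increments, whose conditional covariance tends in probability to a constant $\Sigma$, converges in law to $N(0,\Sigma)$ \cite[Corollary 3.1]{hh}. It remains to show that $\bar\Gamma_{rr}>0$, which implies $\Sigma_{rr}>0$.

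Suppose $\bar\Gamma_{rr}=0$. Then $d_r(V^\pi,x,x')=h_r(V^\pi,x)-h_r(V^\pi,x')$ on every possible transition in the recurrent class. So the sums of $d_r$ along possible paths are bounded. However, $d_r(V^\pi,\cdot,\cdot)$ has stationary mean zero, and \eqref{eq:worst} then gives $Y(V^\pi,r)-V^\pi(r)\ge5\eta$. A path can return to $r$ any number of times and take the worst outcome at each visit. These sums are unbounded, a contradiction.
\end{proof}

\section{Convergence Proof}
The proof of Theorem~\ref{thm:main} has the following steps.
\begin{itemize}
\item First, we show that the second smallest index in each row converges. We call it the ceiling.
\item Then we show that the changes of action have finite total mass.
\item Next, we use $\alpha\le1/2$ to find a policy whose values lie strictly below all the ceilings.
\item Finally, we show that the system stays with this policy.
\end{itemize}

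\subsection{Convergence of the ceilings}
Fix a row $r$. Let $H_t(r)$ be the second smallest entry of $I_t(r,\cdot)$, counted with multiplicity, and put
\[
\Delta_t=H_t(r)-\min_aI_t(r,a),\qquad W_t=\sum_aI_t(r,a)-\min_aI_t(r,a).
\]
Split each step into the change of $Q$ followed by the change of $b$. A regular visit adds some number $y$ to a minimal entry. Whatever the sign of $y$, this cannot lower $H$, and it raises $W$ by exactly
\begin{equation}\label{eq:gain}
(y-\Delta_t)^+ .
\end{equation}
So $H$ and $W$ can fall only through irregular visits and increases of $b$. Both are bounded. By \eqref{eq:tail} they have finite total variation, the gains \eqref{eq:gain} have a finite sum, and
\begin{equation}\label{eq:H}
H_t(r)\to H_\infty(r),\qquad H_t(r)\le H_\infty(r)+O(\sqrt{\gamma_t}).
\end{equation}

\subsection{Total mass of the switches}
A visit is a \emph{switch} if its action differs from the action at the previous visit to that row. First visits count as switches.

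\begin{lemma}\label{lem:switch}
Almost surely, the switches have finite mass.
\end{lemma}
\begin{proof}
Fix $r$ and let $U_t=Y(V_t,r)-V_t(r)$.

\emph{Step 1: there is $\delta>0$ such that, for large $t$, $U_t<3\eta$ implies $\Delta_t\ge\delta$.} The quantity $U$ changes by $O(\gamma_k)$ at step $k$. So if $U_t<3\eta$, then $U_k<4\eta$ throughout a preceding interval of mass $\theta+o(1)$, for a small constant $\theta>0$. Every entry of the row is at least $V_k(r)$. By \eqref{eq:worst}, each visit in this interval changes $\sum_aQ(r,a)$ by at most $-\eta\gamma_k$ in conditional mean. By (F1) and (F2), this sum falls over the interval by at least a constant $2\delta>0$.

Since $W$ converges and $b\to0$, the minimal index falls by at least $2\delta-o(1)$. It started at or below the ceiling, and the ceiling converges. This proves the claim.

\emph{Step 2: the regular visits with $\Delta_t\le\eta\gamma_t$ have finite mass.} Let $N_t\in\F_t$ be the event that such a visit occurs and that its action $a$ satisfies $Y(V_t,r)-Q_t(r,a)\ge2\eta$. On $N_t$, the gain \eqref{eq:gain} is at least $\eta\gamma_t$ with conditional probability at least $p$. So (F3) gives $\sum\gamma_t\one_{N_t}<\infty$. At a regular visit, $Q_t(r,a)\le V_t(r)+b_t(r,a)$. By Step~1, the additional condition in $N_t$ therefore holds automatically for large $t$.

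\emph{Step 3.} Let $u<v$ be consecutive visits with actions $a\ne a'$. The switches for which either visit is irregular have finite mass, by \eqref{eq:tail} and $\gamma_v\le\gamma_u$. By Step~2 we may also assume $\Delta_v>\eta\gamma_v$. Since both visits are regular,
\[
\eta\gamma_v<I_v(r,a)-I_v(r,a')=W_v-W_u-\sum_{a''\ne a}\big(I_v(r,a'')-I_u(r,a'')\big).
\]
The entries $Q(r,a'')$ with $a''\neq a$ did not change, so the last sum is bounded by the variation of $b$ on $[u,v]$. Both $W$ and $b$ have finite total variation. Summing over these switches completes the proof.
\end{proof}

\subsection{A policy strictly below the ceilings}
Divide the times from $t_1=t_0+1$ onwards into blocks $[t_k,t_{k+1})$, each being the shortest with mass at least $\lambda^{-1}\ln t_k$. Then $t_{k+1}/t_k\to1$, and for some $c>0$,
\begin{equation}\label{eq:div}
\sum_k\gamma_{t_k}\ \ge\ c\sum_{t\ge t_1}\frac{\gamma_t^2}{\ln t}\ =\ \infty .
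\end{equation}
This is where $\alpha\le1/2$ is needed.

Call a block \emph{quiet} if it contains no switch. By Lemma~\ref{lem:switch}, the blocks that are not quiet, together with their successors, contribute a finite amount to $\sum_k\gamma_{t_k}$. Let $\pi_k(r)$ be the action last played in row $r$ before $t_k$, or an arbitrary action if there is none. In a quiet block all junctions follow $\pi_k$. Within block $k$, write $q_t(r)=Q_t(r,\pi_k(r))$, and let $z_t$ follow \eqref{eq:td} from $z_{t_k}=q_{t_k}$.

Suppose that $k$ is large and that blocks $k-1$ and $k$ are quiet. We claim that for $t_k\le t\le t_{k+1}$ and every row,
\begin{equation}\label{eq:sand}
V_t(r)\le q_t(r)\le\min\{V_t(r),H_\infty(r)\}+O(\sqrt{\gamma_t}).
\end{equation}
Let $u$ be the last regular visit to $r$ before $t$. By (F1), block $k-1$ contains at least $t^\alpha$ visits to $r$, and only $O(t^{\alpha/2})$ visits before $t$ are irregular. So $u\ge t_{k-1}$ and $R_u(r,\pi_k(r))\ge t^\alpha/2$. Hence
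\[
q_u(r)=\min_aI_u(r,a)+O(\gamma_t\ln t)\le\min\{V_u(r),H_u(r)\}+O(\gamma_t\ln t).
\]
From $u$ to $t$ the row changes by $O(\sqrt{\gamma_t})$, by \eqref{eq:tail}. With \eqref{eq:H}, this proves \eqref{eq:sand}.

In block $k$, the recursion for $q$ is \eqref{eq:td} with $V_t$ in place of $q_t$ in the target. Induction over the steps bounds $\|q_t-z_t\|$ by $\beta/(1-\beta)$ times the largest value of $\|q-V\|$ in the block. At the end $v=t_{k+1}$ we obtain
\begin{equation}\label{eq:upper}
\|q_v-z_v\|\le C\sqrt{\gamma_v},\qquad z_v(r)\le H_\infty(r)+C\sqrt{\gamma_v}\quad\text{for all }r,
\end{equation}
with an almost surely finite $C$ that does not depend on $k$.

Now fix an integer $K$ and a map $\sigma$ from joint policies to rows. Let $E_k$ be the event that block $k$ is not quiet, or that \eqref{eq:fluct} holds at its end with $\pi=\pi_k$ and $r=\sigma(\pi_k)$. The probability that the block is quiet and $X$ follows a given path is at most the probability of that path under $\pi_k$. So Lemma~\ref{lem:clt} gives $\Pr(E_k\mid\F_{t_k})\ge p_K$ for large $k$. By \eqref{eq:div} and (F3), $\sum_k\gamma_{t_k}\one_{E_k}=\infty$. Therefore infinitely many blocks are quiet, follow a quiet block, and satisfy \eqref{eq:fluct}.

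There are countably many pairs $(K,\sigma)$, so this holds almost surely for all of them at once. We may thus choose the pair after seeing the sample path. Take $K>C$, and let $\sigma(\pi)$ minimise $H_\infty(r)-V^\pi(r)$ over $r$. Some policy $\pi$ occurs in infinitely many of the resulting blocks. Comparing \eqref{eq:fluct} with \eqref{eq:upper} gives
\begin{equation}\label{eq:strict}
H_\infty(r)>V^\pi(r)\qquad\text{for every row }r .
\end{equation}
Moreover, $q_v\to V^\pi$ along the ends of these blocks.

\subsection{Convergence of the tables}
Keep this $\pi$, and let $q_t(r)=Q_t(r,\pi(r))$ for all $t$. Apply \eqref{eq:track} to $z=q$, with $G_t$ the event that the joint action follows $\pi$ and $V_t=q_t$. There are finitely many policies, so \eqref{eq:M} holds almost surely for each of them.

Let $3\delta$ be the smallest difference in \eqref{eq:strict}. If $t$ is large and $\|q_t-V^\pi\|\le\delta$, then $I_t(r,\pi(r))\le q_t(r)<H_t(r)$ in every row. So $\pi(r)$ is the unique minimiser of both $I_t(r,\cdot)$ and $Q_t(r,\cdot)$. In that case $G_t$ can fail only through an irregular visit.

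Choose a late time $u$ with $\|q_u-V^\pi\|\le\delta/2$. Up to and including the first time at which $\|q-V^\pi\|$ exceeds $\delta$, the last two terms of \eqref{eq:track} total less than $\delta/2$, by \eqref{eq:tail} and \eqref{eq:M}. So there is no such time. Letting $v\to\infty$ and then $u\to\infty$ in \eqref{eq:track} gives $q_v\to V^\pi$.

From then on, the other actions are played only at irregular visits. These have finite mass and density zero. So the other entries converge as well, to limits that are at least $H_\infty(r)>V^\pi(r)$. This proves Theorem~\ref{thm:main}. \qed

\subsection{Optimistic initial tables}
Choose $\zeta>0$ so small that $V^\pi\le\bar V+\zeta$ implies $V^\pi\le\bar V$ for each of the finitely many policies. Put $\kappa=(1-\beta)\zeta/2$ and $e_t=Q_t-\bar Q$. While all entries of $e_t$ are at most $\zeta$, the entry being played satisfies
\[
e_{t+1}\le e_t+\gamma_t(\beta\zeta+w_{t+1}-e_t),
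\]
where $w_{t+1}$ is $c_j+\beta\bar V(j,s')$ minus its conditional mean. If $e_t>\zeta-\kappa$, the increment is at most $\gamma_t(w_{t+1}-\kappa)$.

Consider the first entry to exceed $\zeta$, and the last time $u$ at which it rose above $\zeta-\kappa$. For large $t_0$, the sum of $\gamma_t(w_{t+1}-\kappa)$ over its plays from $u$ onwards must reach $\kappa/2$. For a fixed $u$ and a small constant $c$, the exponential of $c/\gamma_u$ times this sum is a supermartingale, by Hoeffding's lemma. So the probability that any entry ever exceeds $\zeta$ is $O(\sum_{u\ge t_0}e^{-c\kappa/(2\gamma_u)})$, which tends to zero. Outside this event, $V^\pi=\lim V_t\le\bar V+\zeta$. This proves Theorem~\ref{thm:opt}. \qed

\section{Non-Convergence Proof}
We use the junction of Section~\ref{sec:ex} with $\beta=0$. Every row starts with entries $(0,3/4)$, and the previous duration is $0$. For UCB, all initial counts are $t_0$ and we set $\epsilon_t=0$. Constant exploration is the case $\rho=0$. The schedules of Theorem~\ref{thm:neg} fall into three cases:
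\begin{description}
\item[(A)] $\epsilon$-greedy with $\alpha+\rho\le1$;
\item[(B)] $\alpha>1/2$, with UCB or with $\alpha+\rho>1$;
\item[(C)] $\epsilon$-greedy with $\alpha\le1/2$ and $1-\alpha<\rho<1-\alpha/2$.
\end{description}
Below, $o(1)$ denotes an error that is uniformly small when $t_0$ is large and, if $\rho=0$, when $\epsilon_*$ is small. The value of $t_0$ is chosen last. The \emph{duration} of an interval is the mass of its visits to one row, which is the same for all rows up to $O(\gamma_{t_0})$. We write $H$ for the larger entry of a row.

The \emph{intended} action is the greedy action under $\epsilon$-greedy, and the action played under UCB. A phase is \emph{content} if its intended action is good against the intended action of the preceding phase.

\subsection{Noise estimates}
At a visit, condition on the row's own exploration draw and on the history before the preceding phase acted. The cost then has mean $\epsilon/2$ or $1-\epsilon/2$, according as the action is good or bad against the preceding intended action. Here $\epsilon$ is the exploration rate at the preceding step. The cost minus this mean is a bounded martingale difference, which we call the noise.

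With probability tending to one as $t_0\to\infty$, the following hold for all $t_0\le u<v$.
\begin{description}
\item[(N1)] If an entry is played $n$ times in $[u,v)$, its total noise has absolute value at most $C\sqrt{n\ln v}$.
\item[(N2)] The number of exploratory draws of an entry in $[u,v)$ is within a factor $2$ of its mean, up to an additive $C\ln v$.
\item[(N3)] In case (A), for each row, the martingale part of $\sum\gamma_t\one\{\text{non-greedy play}\}(\text{cost}-H_t)$ is at least $-0.01-0.1\sum\gamma_t\epsilon_t/2$. Both sums run over the row's visits in $[u,v)$.
\end{description}
These follow from the Azuma, Chernoff and exponential supermartingale inequalities, with union bounds. In (N3), the increments are $O(\gamma_t)$ and their conditional variances are $O(\gamma_t^2\epsilon_t)$, so the failure probability for a given $u$ is at most $e^{-c/\gamma_u}$. We work on this event from now on. By (N2), exploration takes a fraction $o(1)$ of any interval whose duration is bounded below. In cases (B) and (C), its total mass is $o(1)$.

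Let $K\ge3$ be a constant to be fixed below, and put $\iota_u=\sqrt{\gamma_u}\ln u$. Suppose that an entry is played with mass $M$ in $[u,v)$, where $v\le K^{20}u$. Then
\begin{equation}\label{eq:avg}
Q_v=\omega Q_u+(1-\omega)\mu+O(\iota_u),\qquad\omega=e^{-(1+o(1))M},
\end{equation}
where $\mu\in[0,1]$ is a weighted average of its conditional mean costs. To see this, unroll \eqref{eq:Q} and group the plays, going backwards, into sets of mass about $1$. By (N1) and summation by parts, the noise from the $i$th set contributes $O(e^{-i}\iota_u)$.

\subsection{Stages of the cycle}
Each \emph{stage} has a \emph{mover}, beginning with phase $1$. Let $f$ be the mover's entry that is smaller at the start of the stage, and let $g$ be the other. The stage ends when $f-g\ge0.01$ for the first time, and the next phase becomes the mover. We will prove two properties by induction on time.
\begin{description}
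\item[(P1)] $H\ge1/2$ in every row. In case (B), $0.7\le H\le0.8$.
\item[(P2)] A stage that starts at $u$ ends by time $Ku$.
\end{description}
As long as these hold, the stages have the following structure.
\begin{enumerate}
\item At the start, only the mover is not content, and $-o(1)\le f\le0.1$. Throughout the stage, the entries of every other row differ by at least $0.005$, and its intended action is fixed.
\item A duration of at least $1/2$ passes before the action of $g$ is first intended.
\item The action of $g$ is intended for a total duration of at most $0.03$.
\item All entries are at most $1+O(\iota_t)$, and UCB bonuses are $O(\gamma_t\ln t)$.
\end{enumerate}

We check these in order of time. Every entry is the $f$ of one stage in each run of $16$ stages. It is then at most $0.1$, and is played with mass at least $1/2-o(1)$. Together with \eqref{eq:avg} and the initial values, this gives item~4, since all counts stay above a constant times $1/\gamma_t$.

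The action of $g$ is first intended only when $f=g+o(1)\ge1/2-o(1)$. By \eqref{eq:avg} this takes a duration of at least $\ln(0.9/0.5)-o(1)>1/2$, which is item~2. Afterwards $f$ falls by at most $o(1)$, while plays of $g$ with mass $M$ lower $g$ by at least $(1-e^{-M})/2-o(1)$. So $M\le0.021+o(1)$ before the stage ends, which gives item~3.

While a row is content, its smaller entry moves towards $0$ and its larger entry falls by at most $o(1)$. So the gap of $0.01$ that it has on finishing a stage stays above $0.005$. The next mover is content for six full stages and the first part of the current one, a duration of at least $3.5$. It is then discontent for a duration of at most $0.03+o(1)$ in the rest of the stage. During that remainder its smaller entry lies between $-o(1)$ and $e^{-3.5}+0.03+o(1)<0.1$. In the first eight stages the same holds because that entry starts at $0$. This proves item~1.

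\subsection{Persistence of the cycle}
It remains to show that neither (P1) nor (P2) can be the first to fail.

\paragraph{Case (A).} During a stage, $g\ge H-0.01\ge0.49$. By (N2), the exploratory plays of $g$ in $[u,Ku)$ have mass at least $2$ if $K$ is large. Were the stage still running, \eqref{eq:avg} would give $g\le e^{-2}+o(1)$. This proves (P2).

Greedy plays never lower $H$. So at each visit,
\[
H_{t+1}\ge H_t+\gamma_t\one\{\text{non-greedy play}\}(\text{cost}-H_t).
\]
Suppose that $H$ falls from $0.55$ to $0.5$ over an interval in which $H\le0.55$. The conditional mean of the last term, divided by $\gamma_t\epsilon_t/2$, is at least $0.44$ when the row is content and at least $-0.55$ otherwise. After a duration $1$ of the row's own stage, \eqref{eq:avg} gives $f>0.6$. So at most a duration $1$ of each of its own stages lies in the interval.

Each of these stages is followed at once by a content period of duration $3.5$, and later by a discontent duration of at most $0.03+o(1)$. The rate $\epsilon_t$ is nonincreasing. It also varies by a factor $1+o(1)$ over bounded durations, because $\alpha<1$ or $\rho=0$. Since $0.44\cdot3.5-0.55\cdot1.03>0.1\cdot4.53$, the total drift is at least $0.1\sum\gamma_t\epsilon_t/2-o(1)$. The $o(1)$ accounts for the two ends of the interval. By (N3), $H$ falls by at most $0.01+o(1)$, a contradiction. This proves (P1).

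\paragraph{Case (B).} Since $H\le0.8$, \eqref{eq:avg} and item~3 bound the duration of each stage by $\ln5+0.03+o(1)<2$. This gives (P2) for large $K$.

Whichever action the mover plays, $f-g$ increases by at least $0.1\gamma_t$ in conditional mean. By (N1), a stage starting at $u$ therefore spends only $O(\ln u)$ visits in a band $|f-g|\le C\gamma_u\ln u$. Take $C$ large enough to cover one update and the UCB bonus. Outside this band, $H$ changes only through $\epsilon$-exploration. Stages have duration at least $1/2$, so the total change of $H$ is at most
\[
o(1)+O\Big(\sum_{\text{stages}}\gamma_u\ln u\Big)=o(1)+O\Big(\sum_{t\ge t_0}\gamma_t^2\ln t\Big)=o(1).
\]
Since $H$ starts at $3/4$, this proves (P1).

\paragraph{Case (C).} Only exploration can lower $H$, and its total mass is $o(1)$. This proves (P1).

Suppose that a stage starting at $u$ is still running at $3u$. Put $\xi=u^{1-\alpha-\rho}$. Then $\xi\to0$, while $\xi/\iota_u\to\infty$ and $\xi/\epsilon_u\to\infty$. By (N2), $g$ is played with mass at least a constant times $\xi$ in $[u,2u)$. Item~4 and \eqref{eq:avg} give $g\le1-c\xi$ throughout $[2u,3u]$, for some $c>0$.

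By item~3, $f$ is played with mass of order $u^{1-\alpha}$ in $[u,2u)$. So $f\ge1-O(\epsilon_u+\iota_u)$ throughout $[2u,3u]$. The action of $g$ is therefore intended on this whole interval, which contradicts item~3. This proves (P2).

\medskip
In all three cases there are infinitely many stages. The smaller entry of each row is at most $0.1$ at the start of each of its stages and at least $0.48$ at the end. Hence $Q_t$ does not converge, which proves Theorem~\ref{thm:neg}. \qed

\end{document}
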